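# Marginal pricing equilibria without the free disposal hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that marginal pricing equilibria exist without any disposal, convexity or Lipschitz condition on production. Under standard assumptions on consumers, boundedness and survival, it is enough that each production set be closed and locally contractible and have nonzero Euler characteristic. For a single compact, connected and epilipschitzian technology the last condition is also necessary, if the technology may be embedded linearly among further goods. Marginal prices are given by a normal cone which, for closed locally contractible sets, consists exactly of the prices that survive every outer smoothing with auxiliary goods. Under free disposal this cone is contained in that of Bonnisseau, Cornet and Czarnecki, sometimes strictly.

*Keywords:* Marginal pricing; Free disposal; Normal cone; Euler characteristic

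## 1. Introduction

In this paper we remove the free disposal hypothesis (FDH) from the existence theorem for marginal pricing equilibria. Jofré and Rivera Cayupi (2006) characterized the FDH by the sign of Clarke's normals, and observed that it is unrealistic when by-products are costly to discard. The difficulty goes further: conservation of mass confines a production set to a hyperplane, so that it is not even epilipschitzian. Yet the standard existence theorems with increasing returns impose the FDH on every firm.[1]

Our main economic result is Theorem 4.1. Under the usual assumptions on consumers, boundedness and survival, an equilibrium with exact market clearing exists as soon as each production set is closed and locally contractible and has nonzero Euler characteristic. Prices may have any sign. Closed convex sets, closed sets with free disposal and closed contractible semialgebraic sets all qualify. Proposition 4.2 shows that the condition on the Euler characteristic cannot be dropped, even under private ownership, and that the theorem is false for Clarke's cone.

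We therefore use another cone: a price is marginal when no *continuous* rule of quantity adjustment raises profit at first order. Theorem 3.1 shows that, for closed locally contractible sets, these are exactly the prices that survive every outer smoothing of the technology, auxiliary goods being allowed. The existence result is new even under the FDH. The tightest rule for which we know an existence theorem is that of Bonnisseau et al. (2007) and Bonnisseau and Cornet (2008). Ours is contained in it and can be strictly smaller (Proposition 4.1). With the still smaller limiting cone, equilibria need not exist (Khan, 1999).

The tools are the local deformations of metric critical point theory and the Lefschetz fixed point theorem.[2]

[1] See Kamiya (1988) and Bonnisseau and Cornet (1990, 2008). For convex economies the FDH was removed by Bergstrom (1976), among others. Jouini (1992) and Giraud (2001) treat nonconvex economies without it, the latter through a degree on topological manifolds. To our knowledge, marginal pricing on general locally contractible sets has not been treated.

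[2] Our cone applies to linear functions the notion of critical point of Corvellec et al. (1993), Katriel (1994) and Ioffe and Schwartzman (1996); see also Campa and Degiovanni (2000). Lemma 2.2 is their gluing argument, used for a field that need not be a gradient. Vichery (2013) proves a stability property similar to the necessity part of Theorem 3.1 for a homological subdifferential. Ben-El-Mechaiekh and Kryszewski (1997) and Cornet and Czarnecki (2001) prove results of the type of Theorem 3.2 under metric regularity conditions on the set.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the open ball, $d_V$ for the distance to $V$, $L^\circ=\{p: p\cdot l\le 0\ \forall l\in L\}$, and $e=(1,\dots,1)$. Clarke's tangent and normal cones to a closed set $V\subseteq\mathbb R^n$ are $T_c(V,v)$ and $N_c(V,v)$. For these cones, and for Fréchet and limiting normals, see Clarke (1983) and Rockafellar and Wets (1998).

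The set $V$ is *epilipschitzian* if $\operatorname{int}T_c(V,v)\neq\emptyset$ for all $v\in V$. It is *locally contractible* if every neighborhood in $V$ of a point contains a smaller one that can be contracted inside the first. Homology $H$ is singular with rational coefficients, and $\chi=\sum_k(-1)^k\dim H_k$. We use the following facts, for $V$ closed.

**(F1)** $u\in\operatorname{int}T_c(V,v)$ if and only if, for some $\epsilon>0$, $y+tu'\in V$ whenever $y\in V\cap B(v,\epsilon)$, $u'\in B(u,\epsilon)$ and $0\le t\le\epsilon$. Near each boundary point an epilipschitzian set is the epigraph of a Lipschitz function (Rockafellar, 1979).

**(F2)** If $V$ is locally contractible, it is a retract of an open neighborhood. Suppose moreover that $W$ is open in $V$ and that the identity of $W$ is homotopic in $W$ to a map with values in a compact subset of $W$. Then $H(W)$ is finite dimensional and that map has fixed point index $\chi(W)$. In particular it has a fixed point if $\chi(W)\ne0$ (Dold, 1972, IV.8, V.4 and VII.6).

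**(F3)** If $G$ is an upper semicontinuous correspondence on $V$ with nonempty compact convex values, then for every $\epsilon>0$ some continuous function has its graph within $\epsilon$ of the graph of $G$ (Aubin and Cellina, 1984).

Closed convex, epilipschitzian and semialgebraic sets are locally contractible, and the property passes to finite products. A nonempty closed set satisfying the FDH, $Y-\mathbb R^n_+\subseteq Y$, is either $\mathbb R^n$ or the hypograph of a Lipschitz function over $e^\perp$. Hence it is epilipschitzian and contractible.

We say that $p\in\mathbb R^n$ is *improvable* at $v\in V$ if there are $\sigma>0$, a neighborhood $O$ of $v$ in $V$ and a continuous $\eta:O\times[0,1]\to V$ with $\eta(y,0)=y$ and

$$p\cdot(\eta(y,s)-y)>\sigma\|\eta(y,s)-y\|\qquad\text{for all } y\in O,\ 0<s\le1. \tag{1}$$

The *adjustment normal cone* $N_a(V,v)$ is the set of vectors that are not improvable at $v$.

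**Lemma 2.1.** Let $V$ and $V'$ be closed sets.

(a) $N_a(V,\cdot)$ is cone valued, has closed graph and contains the limiting normal cone.

(b) $N_a(V\times V',(v,v'))\subseteq N_a(V,v)\times N_a(V',v')$.

(c) If $V$ is convex, $N_a$ is the normal cone of convex analysis. If $V$ is epilipschitzian, $N_a\subseteq N_c$.

(d) For a closed convex cone $L$, $V-L\subseteq V$ if and only if $N_a(V,v)\subseteq-L^\circ$ for all $v\in V$.

**Proof.** (a) Improvability is invariant under positive scaling, and $0$ is not improvable. With $\sigma/2$ in place of $\sigma$, (1) holds for all vectors near $p$, and $O$ is a neighborhood of all points near $v$. So the graph is closed. Taking $y=v$ and $s\to0$ in (1) shows that a Fréchet normal is not improvable, and closedness extends this to limiting normals.

(b) Adjust one factor and leave the other fixed.

(c) If $V$ is convex and $p\cdot(v'-v)>0$ with $v'\in V$, take $\eta(y,s)=y+s(v'-y)$. The other inclusion follows from (a). If $V$ is epilipschitzian and $p\notin N_c(V,v)$, choose $u\in\operatorname{int}T_c(V,v)$ with $p\cdot u>0$ and take $\eta(y,s)=y+s\epsilon u$.

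(d) If $V-L\subseteq V$ and $p\cdot l<0$ with $l\in L$, take $\eta(y,s)=y-sl$. The converse is the classical invariance argument. If $y$ is a nearest point of $V$ to $x$, then $x-y\in N_a(V,y)$ by (a), so $d_V^2(x-tl)\le d_V^2(x)+t^2\|l\|^2$ for $t\geq0$ and $l\in L$. Hence $t\mapsto d_V^2(v-tl)$ is nonincreasing, and it vanishes for $t\geq 0$ when $v\in V$. □

**Lemma 2.2.** Let $V\subseteq\mathbb R^n$ be closed, $K\subseteq V$ compact and $g:V\to\mathbb R^n$ continuous, with $g(v)\notin N_a(V,v)$ on $K$. There is $\sigma\in(0,1]$ such that for every $\delta>0$ some continuous $h:V\times[0,1]\to V$ satisfies $h(v,0)=v$ on $V$, $h(v,1)\ne v$ on $K$, and

$$\|h(v,s)-v\|\le\delta,\qquad g(v)\cdot(h(v,s)-v)\ge\sigma\|h(v,s)-v\|\qquad\text{for all }v,s. \tag{2}$$

**Proof.** Cover $K$ by balls $B(v_i,r_i)$, $i=1,\dots,k$, with $v_i\in K$, so small that on $V\cap B(v_i,3r_i)$ there is an adjustment $\eta_i$ for $g(v_i)$ with constant $\sigma_i\le1$, and $\|g-g(v_i)\|\le\sigma_i/2$. Put $\sigma=\min_i\sigma_i/2$. We may assume $\delta<\min_i r_i$. Define

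$$h_i(v,s)=\eta_i\big(v,\ \tau s\,(1-\|v-v_i\|/(2r_i))\big)$$

on $V\cap B(v_i,2r_i)$, and $h_i(v,s)=v$ elsewhere. For small $\tau>0$ each $h_i$ moves points by at most $\delta/k$. Let $h(\cdot,s)=h_k(\cdot,s)\circ\dots\circ h_1(\cdot,s)$.

The displacement of $v$ is a sum of $k$ steps $w_i$. If $w_i\ne0$, then $v\in B(v_i,3r_i)$, so $g(v)\cdot w_i>\sigma\|w_i\|$. This gives (2). If $v\in B(v_i,r_i)$ and $s=1$, then $w_i\ne0$, so $g(v)\cdot(h(v,1)-v)>0$. □

## 3. Main results

An *outer smoothing* of $V\subseteq\mathbb R^n$ is a sequence of closed epilipschitzian sets $V_k\subseteq\mathbb R^n\times\mathbb R^d$, for some fixed $d\ge0$, that contain $V\times\{0\}$ and converge to it in Hausdorff distance. The last $d$ coordinates are auxiliary goods, used in vanishing amounts. We write $\bar x=(x,0)$.

**Theorem 3.1.** Let $V\subseteq\mathbb R^n$ be closed and locally contractible, and let $v\in V$. Then $p\in N_a(V,v)$ if and only if for every outer smoothing there are $v_k\in V_k$ and $p_k\in N_c(V_k,v_k)$ with $v_k\to\bar v$ and $p_k\to\bar p$. It suffices to test smoothings with $d=n+1$ and $C^\infty$ boundaries.

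**Proof.** *Necessity.* Suppose that the condition fails for some smoothing. Along a subsequence there is $\sigma>0$ such that $\bar p$ is at distance greater than $\sigma$ from $N_c(V_k,z)$ for all $z\in V_k\cap B(\bar v,3\sigma)$. At each such $z$, polarity gives $u\in\operatorname{int}T_c(V_k,z)$ with $\|u\|\le1$ and $\bar p\cdot u>\sigma$. By (F1), $u$ is also tangent at nearby points.

A partition of unity yields a smooth field on $B(\bar v,3\sigma)$, of norm at most one, which on $V_k$ is Clarke tangent and has product at least $\sigma$ with $\bar p$. By Nagumo's invariance theorem its trajectories starting in $V_k\cap B(\bar v,2\sigma)$ stay in $V_k$ during $[0,\sigma]$.

Start at $\bar y$, follow the flow for time $t$, project on $\mathbb R^n$ and apply a neighborhood retraction onto $V$. For large $k$ this defines a continuous $\psi_k:(V\cap B(v,2\sigma))\times[0,\sigma]\to V$ with $\psi_k(y,0)=y$. On bounded sets the retraction tends uniformly to the identity as the distance to $V$ tends to zero. Hence there are $\delta_k\to0$ with

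$$\|\psi_k(y,t)-y\|\le t+\delta_k,\qquad p\cdot(\psi_k(y,t)-y)\ge\sigma(t-\delta_k). \tag{3}$$

Put $t_k=2^{-k}\sigma$ for $k\ge1$, and relabel a subsequence so that $\delta_k\le t_k/8$. For $y\in V\cap B(v,\sigma)$ consider $\psi_k(\psi_{k+1}(y,a),b)$ as $(a,b)$ runs along the broken line

$$(t_{k+1},0)\to(t_{k+1},t_k)\to(0,t_k).$$

This is a homotopy from $\psi_{k+1}(\cdot,t_{k+1})$ to $\psi_k(\cdot,t_k)$. Along it $\delta_k+\delta_{k+1}<t_{k+1}/2\le(a+b)/2$. By (3), the displacement $w$ from $y$ satisfies $\|w\|\le3(a+b)/2$ and $p\cdot w>\sigma(a+b)/2$.

Run this homotopy on $s\in[1/(k+1),1/k]$ for each $k$. The displacements tend uniformly to zero as $k\to\infty$, so we obtain a continuous $\eta$ satisfying (1) with constant $\sigma/3$. Thus $p\notin N_a(V,v)$.

*Sufficiency.* Let $p$ be improvable at $v$, with $\|p\|=1$. Choose $R>0$ such that $p$ is improvable on $V\cap\operatorname{cl}B(v,R)$, and let $\sigma$ be given by Lemma 2.2 for this set and $g\equiv p$. Put

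$$C=\{w:p\cdot w\ge\sigma\|w\|\},\qquad r=\sigma R/5,\qquad K=V\cap\operatorname{cl}B(v,r).$$

The closed convex cone $C$ contains $p$. Fix $\delta\in(0,r)$ and let $a=h(\cdot,1)$ be the corresponding map of the lemma.

Along an orbit $a^i(y)$ with $y\in K$, the gain $p\cdot(a^i(y)-y)$ is nondecreasing. It grows by at least a fixed positive amount at each step taken from $\operatorname{cl}B(v,R)$, and it is at least $\sigma(R-r)>3r$ once the orbit has left that ball. So there is an integer $\ell$ with $\|a^\ell(y)-v\|>2r$ for all $y\in K$.

Extend each $w_i=a^{i+1}-a^i$, $0\le i<\ell$, from $K$ to a compactly supported continuous map $\mathbb R^n\to C$. Mollify $\sum_i\mathbf 1_{[i,i+1]}(t)w_i(y)$ in $(y,t)$ and add $\mu p$, with $\mu>0$. We get a smooth $u(y,t)\in C$ with $\|u\|\ge\mu$. Set

$$\gamma(y,t)=y+\int_0^tu(y,t')\,dt'.$$

If $\mu$ and the mollification radius are small, $\gamma$ is within $\delta$ of the polygonal orbit on $K\times[0,\ell]$. There $d_V(\gamma)\le2\delta$ and $\|\gamma(y,\ell)-v\|>r$.

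The auxiliary goods now separate these curves from each other. For $0<\epsilon\le\min\{\mu,1\}$ define

$$\Phi(y,x,t)=\big(\gamma(y,t)+x,\ \epsilon(\gamma(y,t)+x-y),\ \epsilon t\big).$$

One recovers $t$, $y$ and $x$ smoothly from the image, in that order, so $\Phi$ is a diffeomorphism of $\mathbb R^{2n+1}$. It is Lipschitz and fixes the points $(y,0,0)$. Since $\partial_t\Phi=(u,\epsilon u,\epsilon)$,

$$\bar p\cdot\partial_t\Phi\ge\tfrac\sigma2\|\partial_t\Phi\|>0. \tag{4}$$

Consider the sets

$$Z=(V\times\{0\}\times\{0\})\cup(K\times\{0\}\times[0,\ell]),$$
$$Z_0=((V\setminus K)\times\{0\}\times\{0\})\cup(K\times\{0\}\times\{\ell\}).$$

The set $\Phi(Z_0)$ misses $B(\bar v,r)$, and for small $\epsilon$ the set $\Phi(Z)$ lies within $3\delta$ of $V\times\{0\}$.

Let $F$ be the indicator of the closed $\kappa$-neighborhood of $Z$, mollified with radius $\kappa$. Take a regular value $c\in(0,1)$ of $F$ and put $V_\delta=\Phi(\{F\ge c\})$. This closed set has smooth boundary and contains $V\times\{0\}$. For small $\kappa$ it lies within $4\delta$ of $V\times\{0\}$, and $\Phi^{-1}(B(\bar v,r/2))$ is at distance greater than $3\kappa$ from $Z_0$.

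A point of $Z$ at distance greater than $\kappa$ from $Z_0$ stays in $Z$ when $t$ increases by at most $\kappa$. Therefore $\partial_tF\ge0$ on $\Phi^{-1}(B(\bar v,r/2))$. Every normal $p'$ to $V_\delta$ at a point of $B(\bar v,r/2)$ thus satisfies $p'\cdot\partial_t\Phi\le0$, and (4) gives $\|p'-\bar p\|\ge\sigma/2$. As $r$ and $\sigma$ do not depend on $\delta$, letting $\delta\to0$ produces an outer smoothing for which the condition fails. □

Each improvable price is removed by a smoothing chosen for that price, so passing to the limit along one smoothing need not lead into $N_a$. The next theorem reaches $N_a$ directly. We write $[\theta\le t]=\{v\in V:\theta(v)\le t\}$, and similarly for other inequalities.

**Theorem 3.2.** Let $V\subseteq\mathbb R^n$ be closed and locally contractible, $\theta:\mathbb R^n\to\mathbb R$ convex and Lipschitz, and $0<T\le\infty$. Suppose that $[\theta\le t]$ is compact for all $t<T$ and that

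$$N_a(V,v)\cap(-\partial\theta(v))=\emptyset\qquad\text{for all }v\in[0\le\theta<T]. \tag{5}$$

Then $U=[\theta<T]$ has finite dimensional homology. If $\chi(U)\ne0$, then for every upper semicontinuous $G:V\rightrightarrows\mathbb R^n$ with nonempty compact convex values there are $v\in[\theta\le0]$, $g\in G(v)$, $\xi\in\partial\theta(v)$ and $\lambda\ge0$ with

$$g-\lambda\xi\in N_a(V,v),\qquad\lambda\theta(v)=0.$$

**Proof.** Let $\theta_\epsilon$ be a mollification of $\theta$ with $|\theta_\epsilon-\theta|<\epsilon$. It is convex, and its gradient is Lipschitz and bounded independently of $\epsilon$. If $v_\epsilon\to v$ as $\epsilon\to0$, the subgradient inequality shows that all cluster points of $\nabla\theta_\epsilon(v_\epsilon)$ lie in $\partial\theta(v)$.

Given $t\in(0,T)$, condition (5) and Lemma 2.1(a) therefore imply that $-\nabla\theta_\epsilon(v)\notin N_a(V,v)$ on $[0\le\theta\le t]$ for all small $\epsilon$. Apply Lemma 2.2 to this field. For small $\delta$, (2) gives

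$$\theta_\epsilon(h(v,s))\le\theta_\epsilon(v)-\tfrac\sigma2\|h(v,s)-v\|. \tag{6}$$

On the compact set $[0\le\theta\le t]$ the decrease at $s=1$ is bounded away from zero. Iterating $h$ finitely many times, we obtain:

(D) Some homotopy of $V$ starts at the identity, never raises $\theta_\epsilon$ above its initial value, and ends by mapping $[\theta_\epsilon\le t-\epsilon]$ into $[\theta_\epsilon\le\epsilon]$.

*Step 1: for $0<b<T$, the map $H([\theta<b])\to H(U)$ is an isomorphism.* A relative cycle is supported on a compact pair $(K,K')\subseteq(U,[\theta<b])$. Take $t\in(0,T)$ greater than $\max_K\theta$, and then $\epsilon$ small. The homotopy (D) raises $\theta$ by less than $2\epsilon$. So it keeps $K$ in $U$ and $K'$ in $[\theta<b]$, and it carries $K$ into $[\theta<2\epsilon]\subseteq[\theta<b]$. Hence the relative homology vanishes.

*Step 2: finiteness.* Fix $t\in(0,T)$, take $\epsilon\le t/5$ small enough for (D), and put $W=[\theta_\epsilon<4\epsilon]$. Then $[\theta<2\epsilon]\subseteq W\subseteq U$. By (D), $W$ deforms within itself into the compact set $[\theta_\epsilon\le\epsilon]\subseteq[\theta<2\epsilon]$. So $H(W)$ is finite dimensional by (F2), and $H([\theta<2\epsilon])\to H(W)$ is onto. This map is injective by Step 1. Thus $H(W)\cong H(U)$.

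*Step 3: existence.* Let $g_\epsilon$ approximate $G$ as in (F3), and put

$$\beta_\epsilon=\min\{1,\max\{0,\theta/\epsilon\}\},\qquad f_\epsilon=(1-\beta_\epsilon)g_\epsilon-\beta_\epsilon\nabla\theta_\epsilon.$$

Suppose that $f_\epsilon(v)\notin N_a(V,v)$ on the compact set $K=[\theta_\epsilon\le4\epsilon]$, and take $h$ from Lemma 2.2 with $\delta$ small. Where $\theta_\epsilon\ge2\epsilon$ we have $f_\epsilon=-\nabla\theta_\epsilon$, so (6) holds. Points with $\theta_\epsilon<2\epsilon$ stay in $[\theta_\epsilon<3\epsilon]$. Hence $h$ is a homotopy of $W$ within itself, and $h(K,1)$ is a compact subset of $W$. But $h(\cdot,1)$ has no fixed point in $W$, which contradicts (F2) and $\chi(W)=\chi(U)\ne0$.

So there is $v_\epsilon$ with $\theta(v_\epsilon)<5\epsilon$ and $f_\epsilon(v_\epsilon)\in N_a(V,v_\epsilon)$. Along a sequence $\epsilon\to0$ we obtain $v\in[\theta\le0]$, $g\in G(v)$, $\xi\in\partial\theta(v)$ and $\beta\in[0,1]$ with

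$$(1-\beta)g-\beta\xi\in N_a(V,v),\qquad\beta\theta(v)=0.$$

By (5), $\beta<1$. Take $\lambda=\beta/(1-\beta)$. □

**Remark 3.1.** With $\theta\equiv-1$, the theorem says that on a compact locally contractible set with $\chi\ne0$ every continuous field takes a value in $N_a$ somewhere. We do not claim that $N_a$ is the smallest cone with this property.

## 4. Application to economics

There are $n$ goods, a total endowment $\omega$, firms with production sets $Y_1,\dots,Y_J$, and consumers $i=1,\dots,m$ with consumption sets $X_i$, utilities $u_i$ and wealth functions $r_i:\mathbb R^n\times Y\to\mathbb R$, where $Y=\prod_jY_j$. Under private ownership, $r_i$ is the value of an endowment plus fixed shares of profits. Put

$$\Sigma(y)=\omega+\sum_jy_j,\qquad MP(y)=\bigcap_jN_a(Y_j,y_j),\qquad X=\sum_iX_i.$$

An *equilibrium* consists of $y\in Y$, a nonzero $p\in MP(y)$ and bundles $x_i$ such that $\sum_ix_i=\Sigma(y)$ and each $x_i$ maximizes $u_i$ on $\{x\in X_i:p\cdot x\le r_i(p,y)\}$.

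Let $D$ be the distance to $X$ in the norm $\|\cdot\|_\infty$, $X^t=\{D\le t\}$ and $A_t=\{y\in Y:\Sigma(y)\in X^t\}$. For some $0<T\le\infty$ we assume the following.

**(C)** Each $X_i$ is nonempty, closed, convex and bounded below. Each $u_i$ is continuous, quasiconcave and locally nonsatiated. The $r_i$ are continuous, positively homogeneous of degree one in $p$, and sum to $p\cdot\Sigma(y)$.

**(P)** Each $Y_j$ is nonempty, closed and locally contractible.

**(B)** $A_t$ is bounded for $0\le t<T$.

**(S)** Let $p\in MP(y)$, $p\ne0$. If $y\in A_0$, then $r_i(p,y)>\inf p\cdot X_i$ for all $i$. If $y\in A_t$ with $0<t<T$, then $p\cdot\Sigma(y)>\inf p\cdot X^t$.

When $X+\mathbb R^n_+\subseteq X$ we have $X^t=X-te$. For $T=\infty$, (B) and (S) are then the customary boundedness and survival assumptions at the endowments $\omega+te$. A small $T$ gives a local version, which involves only plans that are nearly attainable.

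**Theorem 4.1.** Under (C), (P), (B) and (S), the set $\bigcup_{t<T}A_t$ has finite dimensional homology, and an equilibrium exists if its Euler characteristic is nonzero. In particular, for $T=\infty$ an equilibrium exists if $\chi(Y_j)\ne0$ for every $j$, for instance if every $Y_j$ is contractible.

**Proof.** If $t=D(\Sigma(y))\in(0,T)$ and $q\in-\partial D(\Sigma(y))$, then $q\ne0$ and $\Sigma(y)$ minimizes $q\cdot x$ on $X^t$. Hence (S) gives

$$MP(y)\cap(-\partial D(\Sigma(y)))=\emptyset\qquad\text{whenever }0<D(\Sigma(y))<T. \tag{7}$$

Fix $t_1\in(0,T)$ and $x_i^0\in X_i$. Consider the allocations $(x_i)\in\prod_iX_i$ such that

$$\Big\|\sum_ix_i-\Sigma(y)\Big\|_\infty\le\Big\|\sum_ix_i^0-\Sigma(y)\Big\|_\infty\qquad\text{for some }y\in A_{t_1}. \tag{8}$$

They form a bounded set, by (B) and the lower bounds in (C). Take a closed ball $\hat B$ whose interior contains all their components and the $x_i^0$. Put $\hat X_i=X_i\cap\hat B$ and $b_i(p)=\min p\cdot\hat X_i$. The pairs $(p,y)$ with $y\in A_0$, $p\in MP(y)$ and $\|p\|=1$ form a compact set. By (S) and homogeneity we may thus enlarge $\hat B$ so that

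$$r_i(p,y)>b_i(p)\qquad\text{if }y\in A_0\text{ and }0\neq p\in MP(y). \tag{9}$$

Following the idea of Bergstrom (1976), let prices range over a ball, $P=\{p:\|p\|_1\le1\}$, and distribute the slack $s=1-\|p\|_1$ to consumers. Define

$$a_i=\Big(r_i+\frac sm-b_i\Big)^+,\qquad\tilde r_i=b_i+\frac{a_i}{\sum_ka_k}\Big(p\cdot\Sigma(y)+s-\sum_kb_k\Big)^+,$$

the last term being zero if $\sum_ka_k=0$. That term lies between $0$ and $a_i$, so $\tilde r_i$ is continuous. Moreover

$$\tilde r_i\ge b_i,\qquad\sum_i\tilde r_i=\max\Big\{p\cdot\Sigma(y)+s,\ \sum_ib_i\Big\}. \tag{10}$$

Let $\Xi_i(p,y)$ be the set of $x\in\hat X_i$ with $p\cdot x\le\tilde r_i$ such that every strictly preferred bundle in $\hat X_i$ costs at least $\tilde r_i$. It contains the utility maximizers on the truncated budget set. It is convex by quasiconcavity and has closed graph by continuity.

We apply Theorem 3.2, with $T-t_1$ in place of $T$, to

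$$V=Y\times P,\qquad\theta=D(\Sigma(y))-t_1,\qquad G(y,p)=\{(p,\dots,p)\}\times\Big(\sum_i\Xi_i(p,y)-\Sigma(y)\Big).$$

Condition (5) follows from (7) and Lemma 2.1(b), and $U=(\bigcup_{t<T}A_t)\times P$. This proves the assertion on homology.

If $\chi(U)\ne0$, the theorem and Lemma 2.1(b,c) give $y\in A_{t_1}$, $p\in P$, $x_i\in\Xi_i(p,y)$, $q\in-\partial D(\Sigma(y))$ and $\lambda\ge0$ such that, with $z=\sum_ix_i-\Sigma(y)$,

$$p+\lambda q\in MP(y),\qquad p\cdot z=\|z\|_\infty,\qquad\lambda\,(D(\Sigma(y))-t_1)=0.$$

Suppose that $z\ne0$. Then $s=0$ and $\sum_i\tilde r_i\ge p\cdot\sum_ix_i>p\cdot\Sigma(y)$. By (10), $p\cdot x_i=b_i(p)$ for all $i$. Therefore $\|z\|_\infty=p\cdot z\le p\cdot(\sum_ix_i^0-\Sigma(y))$, and (8) holds. So $x_i$ is interior to $\hat B$ and minimizes $p\cdot x$ on all of $X_i$. For $x\in X$ and $\zeta\in\mathbb R^n$ it follows that

$$\|x-\zeta\|_\infty\ge p\cdot(x-\zeta)\ge\|z\|_\infty-p\cdot(\zeta-\Sigma(y)).$$

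Hence $D(\Sigma(y))=\|z\|_\infty>0$ and $p\in-\partial D(\Sigma(y))$. By convexity, $(p+\lambda q)/(1+\lambda)$ lies in both $-\partial D(\Sigma(y))$ and $MP(y)$, contrary to (7).

Thus $z=0$, so $y\in A_0$, $\lambda=0$ and $p\in MP(y)$. By (9) if $p\ne0$, and directly if $p=0$, we have $r_i+s/m>b_i$ for all $i$. Hence $\tilde r_i=r_i+s/m$. Each $x_i$ is interior to $\hat B$ by (8), so local nonsatiation gives $p\cdot x_i=\tilde r_i$. Summing over $i$ yields $s=0$. In particular $p\ne0$.

Finally, suppose that some affordable $x'\in X_i$ is strictly preferred to $x_i$. Mixing it with a cheaper bundle, we may assume $p\cdot x'<r_i$. A point of the open segment $(x_i,x')$ near $x_i$ is interior to $\hat B$, costs less than $r_i$ and is at least as good as $x_i$. Local nonsatiation at that point contradicts $x_i\in\Xi_i(p,y)$. So we have an equilibrium.

For $T=\infty$ we have $\bigcup_tA_t=Y$, and $\chi(Y)=\prod_j\chi(Y_j)$ by the Künneth formula. □

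**Remark 4.1.** For convex production sets, Lemma 2.1(c) shows that the equilibrium is Walrasian. Theorem 4.1 therefore covers both convex economies without disposal and nonconvex economies with disposal. By Lemma 2.1(d), the price of a good is nonnegative as soon as one firm can discard it freely.

We now compare rules under the FDH. At a boundary point $y$ of a production set $Y_j$, the cone used by Bonnisseau et al. (2007) and Bonnisseau and Cornet (2008) is

$$N_I(Y_j,y)=\limsup_{z\to y,\ z\notin Y_j}\ \mathbb R_+\partial d_{Y_j}(z).$$

Here Clarke's gradient $\partial d_{Y_j}(z)$ is the convex hull of the unit vectors pointing to $z$ from its nearest points in $Y_j$.

**Proposition 4.1.** Let each $Y_j$ be nonempty and closed and satisfy the FDH.

(a) Under (C), (B) and (S) with $T=\infty$, an equilibrium exists.

(b) Let $p\in N_a(Y_j,y)$, and let closed sets $Y_j^k$ satisfying the FDH converge to $Y_j$ in Hausdorff distance. Then there are $y^k\in Y_j^k$ and $p^k\in N_c(Y_j^k,y^k)$ with $y^k\to y$ and $p^k\to p$.

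(c) $N_a\subseteq N_I$ at every boundary point. The inclusion can be strict with three goods.

**Proof.** Part (a) follows from Theorem 4.1. For (b), let $\delta_k$ be the Hausdorff distances. The translates $Y_j^k+\delta_ke$ form an outer smoothing with $d=0$, and Theorem 3.1 applies.

For (c), use the sets $\{d_{Y_j}\le1/k\}$ in (b). At a boundary point $z$ of such a set, $\partial d_{Y_j}(z)$ is a convex hull of nonnegative unit vectors and does not contain $0$. So Clarke's normal cone is contained in $\mathbb R_+\partial d_{Y_j}(z)$ (Clarke, 1983, Corollary 1 of Theorem 2.4.7). This gives the inclusion.

For strictness, take orthonormal coordinates $(a,b,c)$ in $\mathbb R^3$ with the $c$-axis along $e$, and put

$$f(a,b)=\max\{b,\min\{-|a|,b/4\}\},\qquad Y_1=\{2c+f(a,b)\le0\}.$$

This cone satisfies the FDH, because $f$ is $1$-Lipschitz and $\|(a,b)\|\le\sqrt2\,c$ on the positive orthant. It is contained in the union of $\{2c\le|a|\}$ and $\{8c+b\le0\}$, whose distances to $z=(0,-2,5)$ are $\sqrt{20}$ and $38/\sqrt{65}>\sqrt{20}$. The points $(\pm2,-2,1)\in Y_1$ are at distance $\sqrt{20}$ from $z$. Hence $e\in\mathbb R_+\partial d_{Y_1}(tz)$ for all $t>0$, and $e\in N_I(Y_1,0)$.

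On the other hand, let $a_s=a+\operatorname{sgn}(a)\min\{|a|,s\}$. We claim that

$$f(a_s,b-s)\le f(a,b)-s/8.$$

If $|a|\ge s/8$, each of the three terms in $f$ drops by at least $s/8$. If $|a|<s/8$, use $\varphi(b)-|a|\le f(a,b)\le\varphi(b)$, where $\varphi(b)=\max\{b,b/4\}$ drops by at least $s/4$. So $\eta((a,b,c),s)=(a_s,b-s,c+s/16)$ maps into $Y_1$ and satisfies (1) for $p=e$. Thus $e\notin N_a(Y_1,0)$. □

The last result shows that both the condition on $\chi$ and the change of cone are needed. Call an economy *admissible for $V$* if it has private ownership, satisfies (C), (P), (B) and (S) with $T=\infty$, and has one firm, whose production set is the image of $V$ under an injective linear map.

**Proposition 4.2.** (a) Let $V\subseteq\mathbb R^k$ be nonempty, compact, connected and epilipschitzian. Every economy admissible for $V$ has an equilibrium if and only if $\chi(V)\ne0$.

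(b) There is a semialgebraic set $V$, homeomorphic to a closed disc, and an admissible economy that has no equilibrium when $N_a$ is replaced by $N_c$.

In the counterexamples, preferences are monotone and the inequalities in (S) hold for every $p\ne0$.

**Proof.** The "if" part of (a) is Theorem 4.1. In the other cases we first find a continuous $g:V\to\mathbb R^k$ with[3]

$$g(y)\notin N_c(V,y)\qquad\text{for all }y\in V. \tag{11}$$

In (a), suppose that $\chi(V)=0$, so that $k\ge2$. By (F1) and a partition of unity there is a continuous field $\nu(y)\in\operatorname{int}T_c(V,y)$ on $V$. For all small $\tau>0$, the map $y\mapsto y+\tau\nu(y)$ sends $V$ into $\operatorname{int}V$. By (F2), $\deg(-\nu,\operatorname{int}V,0)=\chi(V)=0$.

Since $V$ is a connected topological manifold with boundary, its interior is connected. By Hopf's extension theorem, a field of degree zero on a bounded connected open set can be replaced by a nowhere zero field $g$ with the same boundary values. This $g$ satisfies (11).

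In (b), take

$$V=\{y\in\mathbb R^3:\ 0\le y_1\le1,\ y_2^2+y_3^2=y_1^4\},\qquad g(y)=(1,-y_3,y_2).$$

At $y\ne0$, the rotation vector $(0,-y_3,y_2)$ is Clarke tangent. At $y=0$, so is $(1,0,0)$, as one sees by moving along meridians. Each has positive product with $g(y)$, which gives (11).

We now build the economy. Extend $g$ to a bounded continuous field on $\mathbb R^k$. The linear map $M(\alpha,\beta)=(\beta-\alpha,-\alpha)$ of $\mathbb R^k\times\mathbb R^k$ has no real eigenvalue. So there is $\kappa>0$ with $\|(M-\lambda I)\zeta\|\ge\kappa\|\zeta\|$ for all real $\lambda$ and all $\zeta$. Choose $R$ with

$$\kappa R>\max_{y\in V}\|y\|+\sup\|g\|,$$

and let $c=2Re\in\mathbb R^k$. The commodity space is $\mathbb R^k\times\mathbb R^k\times\mathbb R$, and the production set is $\Lambda V$, where $\Lambda y=(y,0,-c\cdot y)$. Let

$$Q=\{(c+\alpha,c+\beta,1):\|(\alpha,\beta)\|\le R\},$$

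a compact convex set of strictly positive prices.

By Debreu (1974), on a compact set of strictly positive prices, any continuous function that is homogeneous of degree zero and satisfies Walras' law is the total excess demand of finitely many consumers. They have the positive orthant as consumption set, and continuous, monotone, strictly convex preferences. Take such consumers with total excess demand on $Q$ equal, in the first $2k$ goods, to

$$M(\alpha,\beta)+(0,g(\beta-\alpha)).$$

We may modify them so that their endowments are strictly positive.[4] Add one consumer who owns the firm, has endowment $Ke$, and has the concave utility $u_0(x)=\min_{q\in Q}q\cdot(x-Ke)$ on the positive orthant. For large $K$, every consumer's wealth is the value of a strictly positive bundle. So the economy is admissible and the inequalities in (S) hold for all $p\neq0$.

Suppose that there is an equilibrium, for $N_a$ in case (a) or for $N_c$ in case (b). Let $\Lambda y$ be the production plan and $Ke+w$ the owner's consumption. Market clearing bounds $w$ from above independently of $K$. The owner can afford $Ke+\Lambda y$, so $\min_{q\in Q}q\cdot w\ge\min_{q\in Q}q\cdot\Lambda y$. This bounds $w$ from below as well. For large $K$ the owner's consumption is therefore interior.

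The owner's first order condition now shows that, after positive rescaling, $p=(c+\alpha,c+\beta,1)$ belongs to $Q$ and minimizes $q\cdot w$ on $Q$. So the first $2k$ coordinates of $w$ equal $-\lambda(\alpha,\beta)$, where $\lambda\ge0$ and $\lambda=0$ unless $\|(\alpha,\beta)\|=R$. Market clearing reads

$$(M-\lambda I)(\alpha,\beta)=(y,-g(\beta-\alpha)).$$

By the choice of $R$, $\|(\alpha,\beta)\|<R$. Hence $\lambda=0$, $y=\beta-\alpha$ and $\alpha=g(y)$.

By (11) there is $u\in T_c(V,y)$ with $p\cdot\Lambda u=\alpha\cdot u>0$. Since $\Lambda u\in T_c(\Lambda V,\Lambda y)$, we get $p\notin N_c(\Lambda V,\Lambda y)$, which is the contradiction in case (b). In case (a) we may take $u\in\operatorname{int}T_c(V,y)$. By (F1), small translations along $\Lambda u$ then show that $p\notin N_a(\Lambda V,\Lambda y)$, again a contradiction. □

[3] For vector fields on epilipschitzian sets, the converse used in (a) is due to Cornet and Czarnecki (2000). Difficulties with Clarke's cones on less regular sets are also known; see the papers at the end of footnote 2. The step added here is the realization in a private ownership economy.

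[4] Let $v_i(q,r)$ be the indirect utility, extended by $v_i(q,0)+r$ for $r<0$, and let $Q'$ be a compact neighborhood of $Q$ made of strictly positive vectors. Add $e$ to the endowment and use the continuous, quasiconcave, monotone utility $\min_{q\in Q'}v_i(q,q\cdot(x-e))$. At $p\in Q$ the old demand plus $e$ is optimal. For any optimum $x$, the vector $x-e$ is a supergradient at $p$ of the old expenditure function, so it equals the old demand by Shephard's lemma. Excess demand on $Q$ is unchanged.
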